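# Accuracy and Privacy of Distributed Optimization via Polynomial Approximation: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, He, Chen and Guan proposed PR-CPOA, a distributed algorithm that averages masked Chebyshev coefficients over time-varying digraphs. They showed that it returns $\epsilon$-globally optimal solutions of univariate nonconvex problems. We give a short, self-contained proof of this theorem. One inequality shows that the stopping test is sound, that the agents stop, and that the number of rounds is logarithmic. No convergence theorem for push-sum is used. The companion theorem on $(\alpha,\beta)$-data-privacy cannot be given such a proof, because it is false as stated. We give a counterexample and prove a corrected, weaker bound for a restricted class of adversaries.

## I. Introduction

In distributed optimization, agents who communicate only with their neighbors minimize the average of their objectives. For univariate objectives this can be done globally, without convexity. Each agent replaces its objective by a polynomial, the network averages the coefficients, and each agent minimizes the result [2]. The algorithm PR-CPOA of He, He, Chen and Guan [1] runs this scheme over time-varying digraphs and masks the coefficients with noise that is later removed.

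### A. Motivations

The central guarantee of PR-CPOA is that every agent ends with an $\epsilon$-optimal solution [1, Theorem 2]. Its proof imports the convergence theorem for push-sum to identify the limit of the iteration. It then rewrites the iteration with row-stochastic weights, shows that the extreme states are monotone, and passes to the limit to place the average between them. Related analyses of the stopping rule [5], [6] import the same theorem, which carries most of the work.

The limit is not needed, since the average is a conserved quantity and can be compared with the states at a finite time.

### B. Contributions

- We prove both conclusions of [1, Theorem 2], together with finite termination, from one inequality (Lemma 1 and Theorem 2). The whole proof is in Appendices A and B and quotes no other result. Remark 1 spells out two conditions that it shares with the original proof.
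- The same inequality gives an explicit bound on the number of communication rounds (Corollary 5).
- We disprove the privacy guarantee [1, Theorem 3], both for the whole vector and for a single component (Theorem 3).
- We prove a replacement (Theorem 4). It falls short of the original claim: it has no product over components, and it needs an extra assumption. Remark 2 shows that some extra assumption is unavoidable.

### C. Organization

Sections II and III recall the setting and the algorithm. Section IV states the results, and Section V evaluates the counterexample. Section VI credits earlier work, and Section VII concludes. The proofs are collected in the Appendix.

## II. Problem Description and Preliminaries

There are $N\ge2$ agents. At time $t\in\mathbb N$ they communicate along the edges of a digraph $\mathcal G^t$, which has a self-loop at every agent. We write $v(k)$ for the $k$-th component of a vector $v$. Inequalities, maxima and minima of vectors are componentwise.

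### A. Problem Description

The agents seek
$$
f^*=\min_{x\in X}f(x),\qquad f=\frac1N\sum_{i=1}^N f_i,\qquad X=\bigcap_{i=1}^N X_i. \tag{1}
$$

**Assumption 1.** Each $f_i$ is Lipschitz on $X_i$.

**Assumption 2.** Each $X_i$ is a compact interval, and $X=[a,b]$ with $a<b$.

**Assumption 3.** For some integer $B\ge1$, the union of the graphs $\mathcal G^t$ over each *block* $\{lB,\dots,(l+1)B-1\}$, $l\in\mathbb N$, is strongly connected.

### B. Preliminaries

*Consensus weights.* If $j$ sends to $i$ at time $t$, let $a_{ij}^t$ be the reciprocal of the out-degree of $j$. Otherwise let $a_{ij}^t=0$. Each column of $A^t=(a_{ij}^t)$ sums to $1$, and each edge has weight at least $1/N$.

*Chebyshev polynomials.* For $v\in\mathbb R^{m+1}$, put
$$
P_v(x)=\sum_{j=0}^m v(j+1)\,T_j\Big(\frac{2x-a-b}{b-a}\Big),
$$
where $T_j(\cos\phi)=\cos j\phi$. Since $|T_j|\le1$ on $[-1,1]$,
$$
|P_v(x)|\le(m+1)\|v\|_\infty\qquad(x\in X). \tag{2}
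$$

### C. Models of Adversaries of Privacy

The adversaries watch a target agent $i$ and do not alter any message.

**Assumption 4.** The adversaries see every state that agent $i$ transmits, and its self-weights. At each time, the probability that they obtain all the states and weights entering agent $i$ is at most $p\in(0,1)$.

We call time $t$ *exposed* if they obtained those incoming data at time $t-1$.

### D. Privacy Requirement

The secret is the coefficient vector $p_i^0$ of agent $i$. Its disclosure probability at accuracy $\alpha$ is
$$
\beta^*=\sup_{\hat p}\ \Pr\{\|\hat p-p_i^0\|_1\le\alpha\},
$$
where $\hat p$ ranges over the estimators available to the adversaries. As in [1, Appendix C], the probability also averages over which times are exposed. The property of $(\alpha,\beta)$-data-privacy [1], [11] means $\beta^*=\beta$. Our counterexample violates even $\beta^*\le\beta$.

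## III. Design of PR-CPOA

We recall the three stages of [1] for a given precision $\epsilon>0$.

### A. Construction of Local Chebyshev Approximations

The agents first find $X$ by max/min consensus. Agent $i$ then computes $p_i^0\in\mathbb R^{m_i+1}$, with $m_i\ge2$, such that
$$
|f_i-P_{p_i^0}|\le\epsilon/3\quad\text{on }X. \tag{3}
$$
Let $m=\max_i m_i$. Missing components count as zeros, so all vectors lie in $\mathbb R^{m+1}$. Put $\bar p=\frac1N\sum_i p_i^0$.

### B. Privacy-Preserving Information Dissemination

Fix integers $1\le K_1<K_2$. Agent $i$ draws a noise vector $\theta_i\in\mathbb R^{m_i+1}$ and a *schedule*, which consists of:

- an integer $L_i\in\{1,\dots,K_2-K_1\}$;
- for each $k\le m_i+1$, an insertion time in $\{1,\dots,K_1\}$;
- for each $k\le m_i+1$, a set of $L_i$ subtraction times in $\{K_1+1,\dots,K_2\}$.

In [1] the insertion times are drawn blockwise, and $|\theta_i(k)|/L_i>\alpha$ is required. Our proofs work with or without these rules. The *injection* of agent $i$ at time $t$ is
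$$
u_i^t(k)=\begin{cases}
p_i^0(k)+\theta_i(k)&\text{at the insertion time of }k,\\
-\theta_i(k)/L_i&\text{at a subtraction time of }k,\\
0&\text{otherwise.}
\end{cases}
$$
Thus
$$
\sum_{t=1}^{K_2}u_i^t=p_i^0. \tag{4}
$$
Starting from $x_i^0=0$ and $y_i^0=1$, the agents run push-sum [3]:
$$
x_i^{t+}=x_i^t+u_i^t,\qquad x_i^{t+1}=\sum_j a_{ij}^t x_j^{t+},\qquad y_i^{t+1}=\sum_j a_{ij}^t y_j^t. \tag{5}
$$
Here $x_i^{t+}$ is the transmitted state. For $t>K_2$, write $p_i^t=x_i^t/y_i^t$.

**Assumption 5.** The agents know an integer $U\ge(N-1)B$ such that each interval $\{lU,\dots,(l+1)U-1\}$ contains $N-1$ complete blocks.

An *epoch* is such an interval whose first time $\tau=lU$ exceeds $K_2$. At time $\tau$, agent $i$ sets $r_i=s_i=p_i^\tau$. In each round of the epoch, it replaces $r_i$ by the maximum and $s_i$ by the minimum of the corresponding values of its in-neighbors, itself included. It stops at time $K=\tau+U$ if
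$$
\|r_i-s_i\|_\infty\le\delta:=\frac{\epsilon}{3(m+1)}. \tag{6}
$$

### C. Polynomial Optimization

Agent $i$ solves a semidefinite program. It returns a minimizer $x_p^*$ of $P_{p_i^K}$ on $X$ and a value $f_e^*$ with
$$
0\le f_e^*-P_{p_i^K}(x_p^*)\le\epsilon/3. \tag{7}
$$

**Remark 1.** Two conditions above are also used by the proof in [1].

(i) Inequality (3) is the specification of the first stage. The implementation in [1] tests it on a finite grid, which alone cannot certify it for every Lipschitz function.

(ii) Assumption 5 of [1] asks only that $U\ge(N-1)B$, but the proof there takes for granted that max/min consensus finishes within each epoch. Our clause on complete blocks serves only to ensure this. It is automatic if $B$ divides $U$ or if $U\ge NB-1$, so doubling any bound $U$ suffices.

The clause cannot simply be dropped. Take $N=2$, $B=4$, $U=5$ and $K_2=9$. Link the agents in both directions at times $8$ and $15$, and not in between. Both stop at time $15$, and their vectors differ by $u_1^9-u_2^9$, however small $\epsilon$ is.

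## IV. Performance Analysis

### A. Accuracy

In one epoch, each end of the range of the states moves at least a fixed fraction of the way toward $\bar p$.

**Lemma 1.** *Let Assumptions 3 and 5 hold. For an epoch starting at $\tau$, put $r=\max_j p_j^\tau$, $s=\min_j p_j^\tau$ and $\eta=N^{-U}$. At time $\tau+U$, every agent $i$ holds $r_i=r$ and $s_i=s$, and*
$$
p_i^{\tau+U}-s\ \ge\ \eta(\bar p-s)\ \ge\ 0,\qquad
r-p_i^{\tau+U}\ \ge\ \eta(r-\bar p)\ \ge\ 0. \tag{8}
$$

*Proof.* See Appendix A. ∎

**Theorem 2** ([1, Theorem 2]). *Let Assumptions 1–3 and 5 hold. For all noises and schedules, the agents stop at a common finite time. The output of every agent satisfies*
$$
|f_e^*-f^*|\le\epsilon,\qquad |x_p^*-x_f^*|\le\operatorname{diam}(S),
$$
*where $x_f^*$ is any minimizer in (1) and $S=\{x\in X: f(x)\le f^*+\frac43\epsilon\}$.*

*Proof.* See Appendix B. ∎

### B. Data-Privacy

Let the noise components have density $g$. Let $\gamma$ denote the probability of guessing, within $\alpha$, a quantity about which nothing has been observed. Put
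$$
Q(\alpha)=\sup_\nu\int_{\nu-\alpha}^{\nu+\alpha}g(y)\,dy,\qquad h(\alpha)=pQ(\alpha)+\gamma.
$$
Under Assumptions 3 and 4, [1, Theorem 3] asserts $(\alpha,\beta)$-data-privacy with
$$
\beta=F\prod_{k=1}^{m_i+1}\beta_k,\qquad
\beta_k=\big(1-p^{K_2-K_1+1}\big)h(\alpha_k)+p^{K_2-K_1+1}. \tag{9}
$$
Here $\alpha_k\ge0$, $\sum_k\alpha_k=\alpha$, and $F\le1$ is a product of probabilities that accounts for the unknown degree. The proof there also asserts that $\beta_k$ bounds the disclosure probability of component $k$.

**Theorem 3.** *Suppose that each time is exposed with probability $p$, independently of the other times and of the agent's random choices. From time $K_2$ on, the adversaries can recover*

*(i) the vector $p_i^0$ exactly, with probability at least $p^{K_2}$;*

*(ii) any given component exactly, with probability at least $p\,\mathbb E[p^{L_i}]$.*

*For the parameters of Section V, these numbers exceed $\beta$ and $\beta_k$, respectively. Hence [1, Theorem 3] is false.*

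*Proof.* See Appendix C. ∎

Two steps of the argument in [1] are responsible. It multiplies the componentwise bounds, although the same exposed times serve all components. It also treats $L_i$ as unguessable, although $L_i$ takes at most $K_2-K_1$ values.

That argument rests on the postulate that unexposed times give the adversaries nothing useful. The next assumption is a precise form of this postulate. It uses a uniform prior, as in the illustration of $\gamma$ in [1].

**Assumption 6.** The degree $m_i$ is fixed. The variables $p_i^0(k)$, the variables $\theta_i(k)$, the schedule of agent $i$ and the set of exposed times are mutually independent. Each $p_i^0(k)$ is uniform on an interval of length $\Lambda$, so that $\gamma=2\alpha/\Lambda$. The density $g$ is unimodal. Estimators may use only the schedule, the set of exposed times, and the injections $u_i^t$ at those times.

Uniform, normal and Laplace noises are all covered. Call a component *open* if its insertion time and at least one of its subtraction times are exposed. Let $\kappa$ be the probability that all $m_i+1$ components are open.

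**Theorem 4.** *Under Assumptions 4 and 6,*
$$
\kappa\ \le\ \beta^*\ \le\ (1-\kappa)\,h(\alpha)+\kappa. \tag{10}
$$

*Proof.* See Appendix D. ∎

The upper bound has the form of a single factor in (9), with $\kappa$ in place of $p^{K_2-K_1+1}$. The two bounds meet as $\alpha\to0$. If the schedule is withheld from the adversaries, the upper bound remains valid, and guessing $L_i$ uniformly still achieves at least $\kappa/(K_2-K_1)$.

**Remark 2.** Assumptions 3 and 4 alone do not even imply $\beta^*<1$. Take the complete graph, $K_1=1$, $K_2=3$, and $L_j=2$ for all $j$. With $\bar\theta=\frac1N\sum_j\theta_j$, (5) gives
$$
x_i^{1+}=p_i^0+\theta_i,\quad
x_i^{2+}=\bar p+\bar\theta-\tfrac12\theta_i,\quad
x_i^{3+}=\bar p+\tfrac12\bar\theta-\tfrac12\theta_i,\quad
x_i^{4+}=\bar p.
$$
Therefore $p_i^0=x_i^{1+}-2\,(x_i^{2+}-2x_i^{3+}+x_i^{4+})$. The adversaries recover the secret without seeing any incoming message.

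### C. Complexity

**Corollary 5.** *In Theorem 2, let the first epoch start at $\tau_0\le K_2+U$, and let $\Delta$ be its value of $\|r-s\|_\infty$. Then*
$$
K\le\tau_0+U\Big(1+\Big\lceil N^U\ln\max\Big\{1,\frac{3(m+1)\Delta}{\epsilon}\Big\}\Big\rceil\Big).
$$

*Proof.* See the end of Appendix B. ∎

For fixed $N$, $U$, $K_2$ and bounded $\Delta$, this is the $\mathcal O(\log\frac m\epsilon)$ communication bound of [1, Theorem 5]. We do not revisit the costs of local computation.

## V. Numerical Evaluations

We evaluate (9) at the values used in the experiments of [1]: $K_1=10$, $K_2=20$, $p=0.8$, $\gamma=10^{-5}$, and $L_i$ uniform on $\{1,\dots,10\}$. We take $\alpha=0.01$. The noise is uniform on an interval of length $2$, which we place at $[1,3]$ so that $|\theta_i(k)|/L_i>\alpha$ always holds.

For every choice of the $\alpha_k$ we have $Q(\alpha_k)=\alpha_k\le0.01$. Hence
$$
\beta_k\le0.008+10^{-5}+0.8^{11}<0.1,\qquad \beta<10^{-(m_i+1)}.
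$$
On the other hand, $p^{K_2}=0.8^{20}>0.011$ and $p\,\mathbb E[p^{L_i}]=0.08\sum_{l=1}^{10}0.8^l>0.28$.

| Target | Disclosure probability according to (9) | Probability of exact recovery |
|---|---|---|
| One component | $<0.1$ | $>0.28$ |
| Whole vector, $m_i\ge2$ | $<10^{-3}$ | $>0.011$ |
| Whole vector, $m_i\ge20$ | $<10^{-21}$ | $>0.011$ |

Conditioning on the realized observations does not rescue (9). When every time is exposed, the conditional probability of recovery is $1$.

## VI. Related Work

Push-sum and its conservation of mass are due to Kempe, Dobra and Gehrke [3]. Convergence proofs for time-varying digraphs typically combine a theorem on products of stochastic matrices with a lower bound on the weights $y_i^t$; see [7]. Lin and Liu [8] identified $y^t/N$ as the absolute probability sequence of the ratios, which expresses the average as a convex combination of the current states.

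The max/min stopping rule for ratio consensus was analyzed by Prakash et al. [4]. Saraswat et al. [5] extended it to switching graphs, and Melbourne et al. [6] to vectors. The reachability step in Appendix A is standard; compare [5, Lemma 3]. That the iteration preserves inequalities such as $x_j\ge s\,y_j$ appears in [5, Lemma 1] and [6, Theorem III.2]. Obtaining contraction from a lower bound on matrix entries is the classical argument of Markov and Doeblin [9].

Our simplification is to apply that lower bound directly to the nonnegative vector $x-sy$, whose sum is known. This replaces the convergence theorem, the row-stochastic rewriting and the limit argument, and it needs only $0<y_i^t\le N$. The final passage from coefficients to minima follows [1], [2].

Zero-sum masking of consensus was studied by Mo and Murray [10], among others. Data-privacy and the quantity $Q(\alpha)$ come from [11], [12]. That full observation defeats zero-sum masking is shown in [12, Theorem 3.6], and [1] notes it for a single component. Theorem 3 applies this known attack to all components at once. The split into cases according to exposure in Appendix D is adapted from [1].

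## VII. Conclusion

The accuracy, termination and communication bound of PR-CPOA all follow from inequality (8), and the masking enters only through (4). The privacy formula (9) is false, and (10) replaces it under Assumption 6. We leave open which networks and schedules protect an agent against adversaries that use the entire transcript.

## Appendix

### A. Proof of Lemma 1

*Step 1: Reachability.* Fix $j$, and consider the set of agents reached from $j$ by following one edge at each of the times $\tau,\tau+1,\dots$. Because of the self-loops, this set never shrinks. Until it contains every agent, some edge of each complete block leaves it, so it grows during that block. An epoch contains $N-1$ complete blocks. Hence every $i$ is reached from every $j$ along a path of $U$ edges.

These paths carry $r$ and $s$ to every agent. They also show that each entry of $\Phi=A^{\tau+U-1}\cdots A^\tau$ is at least $N^{-U}=\eta$.

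*Step 2: The inequality.* The columns of each $A^t$ sum to $1$, so (4) and (5) give
$$
\sum_j x_j^\tau=N\bar p,\qquad \sum_j y_j^t=N\quad\text{for all }t.
$$
The self-loops keep $y_j^t$ positive, so $0<y_j^t\le N$. The vectors
$$
z_j=x_j^\tau-s\,y_j^\tau=y_j^\tau\,(p_j^\tau-s)
$$
are nonnegative and sum to $N(\bar p-s)$. Nothing is injected during the epoch, so
$$
p_i^{\tau+U}-s=\frac{\sum_j\Phi_{ij}z_j}{y_i^{\tau+U}}\ \ge\ \frac\eta N\sum_j z_j=\eta(\bar p-s)\ \ge\ 0.
$$
The same computation with $z_j=r\,y_j^\tau-x_j^\tau$ gives the other half of (8). ∎

### B. Proof of Theorem 2 and Corollary 5

By (8), the extremes $r',s'$ of the next epoch satisfy
$$
r'-s'\le r-\eta(r-\bar p)-s-\eta(\bar p-s)=(1-\eta)(r-s). \tag{11}
$$
All agents test the same vector $r-s$, so they pass (6) together at a finite time $K$. In the last epoch, (8) puts both $p_i^K$ and $\bar p$ between $s$ and $r$. Thus $\|p_i^K-\bar p\|_\infty\le\delta$.

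Write $P=P_{p_i^K}$. By (2) and (3), on $X$,
$$
|P-f|\le|P_{p_i^K-\bar p}|+\frac1N\sum_j|P_{p_j^0}-f_j|\le\frac{2\epsilon}3.
$$
Consequently,
$$
f^*-\tfrac23\epsilon\ \le\ f(x_p^*)-\tfrac23\epsilon\ \le\ P(x_p^*)\ \le\ P(x_f^*)\ \le\ f^*+\tfrac23\epsilon.
$$
Together with (7), this chain gives $|f_e^*-f^*|\le\epsilon$. It also gives $x_p^*\in S$. Since $x_f^*\in S$, Theorem 2 follows.

For Corollary 5, number the epochs from $0$. Epoch $l$ is tested at time $\tau_0+(l+1)U$, and by (11) it has $\|r-s\|_\infty\le e^{-\eta l}\Delta$. This is at most $\delta$ once $l\ge N^U\ln\max\{1,\Delta/\delta\}$. ∎

### C. Proof of Theorem 3

At an exposed time $t$, the adversaries compute
$$
u_i^t=x_i^{t+}-\sum_j a_{ij}^{t-1}x_j^{(t-1)+}.
$$
Let $\hat p$ be the sum of these vectors over the exposed times $t\le K_2$.

With probability $p^{K_2}$, all of $1,\dots,K_2$ are exposed, and then $\hat p=p_i^0$ by (4). The degree is revealed as well, since almost surely exactly the first $m_i+1$ components receive nonzero injections.

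Likewise, $\hat p(k)=p_i^0(k)$ whenever the insertion time and the $L_i$ subtraction times of $k$ are exposed. This has probability $\mathbb E[p^{1+L_i}]$. Section V compares both numbers with (9). ∎

### D. Proof of Theorem 4

Let $q$ be the probability that all insertion times are exposed. The schedule is independent of the exposed times, so $q\le p$ by Assumption 4.

Condition on the schedule and the set of exposed times. This does not change the law of the coefficients and noises. A successful estimate is within $\alpha$ in every component, so it suffices to examine one.

*Case 1: The insertion time of some $k$ is not exposed.* This has probability $1-q$. The estimate is independent of $p_i^0(k)$, so it succeeds with probability at most $2\alpha/\Lambda=\gamma$.

*Case 2: All insertion times are exposed, but some $k$ is not open.* This has probability $q-\kappa$. Condition also on the coefficients and noises of the other components. The estimate of $c=p_i^0(k)$ is then a function $\varphi(w)$ of $w=c+\theta_i(k)$. After translations, $c$ is uniform on $[0,\Lambda]$ and $g$ has its mode at $0$. The success probability is at most
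$$
\frac1\Lambda\int_{\mathbb R}J(w)\,dw,\qquad
J(w)=\int_{\{c\in[0,\Lambda]:\ |c-\varphi(w)|\le\alpha\}}g(w-c)\,dc.
$$
For $w\in[0,\Lambda]$ we use $J(w)\le Q(\alpha)$. By unimodality, $J(w)\le2\alpha\,g(w)$ for $w<0$, and $J(w)\le2\alpha\,g(w-\Lambda)$ for $w>\Lambda$. Integrating gives the bound $Q(\alpha)+\gamma$.

*Case 3: All components are open.* This has probability $\kappa$. The adversaries know $p_i^0(k)+\theta_i(k)$ and $\theta_i(k)/L_i$ for every $k$, and they know $L_i$. They therefore recover $p_i^0$ exactly, which proves $\beta^*\ge\kappa$.

Adding the three cases,
$$
\beta^*\le(1-q)\gamma+(q-\kappa)\big(Q(\alpha)+\gamma\big)+\kappa
=(q-\kappa)Q(\alpha)+(1-\kappa)\gamma+\kappa.
$$
Since $q-\kappa\le p-\kappa\le p(1-\kappa)$, this gives (10). ∎
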